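# LAW OF SMALL NUMBERS FOR UNBOUNDED RANDOM CONVEX SETS AND MAPPINGS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Minkowski averages of $\nu$ iid closed convex random sets in $\mathbb R^m$ that may be unbounded. Deviation from the expectation is measured by the Hausdorff distance truncated at a radius $R$. Points of the expectation within this radius are assumed to stay at a bounded distance from the random set and to satisfy a one-sided variance condition. A tail condition on the support function is imposed only in directions where its mean is at most $2R$. If these tails satisfy Bernstein's conditions, we obtain an exponential inequality with explicit constants and rate $\sqrt{m\ln(\nu/m)/\nu}$ for $\nu\ge2m$. If they have only a moment of order $p\ge2$, and $m\ge3$, the rate is $\max\{\sqrt{\ln\nu/\nu},\,\nu^{-2(p-1)/(m+2p-2)}\}$, with a transition at $p=1+m/2$. For $m\ge3$ both rates are optimal in the worst case. The exponential inequality extends to the graph distance for mappings with convex graphs on a bounded domain and a general distribution. For other mappings it holds after an enlargement.

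**Keywords:** concentration inequality, unbounded random set, random set-valued mapping, Minkowski average, truncated Hausdorff distance, Helly's theorem, heavy tails.

## 1. Introduction

A concentration inequality for random sets tells how far a finite Minkowski average can be from its expectation. For compact sets there are exponential bounds (Artstein, 1984), a central limit theorem (Giné *et al.*, 1983) and a large deviation principle (Cerf, 1999). In (Norkin and Wets, 2012) explicit inequalities are given for sets at a bounded Hausdorff distance from their expectation, and for bounded mappings with a discrete distribution. That paper leaves open the cases of unbounded values and of general distributions.

Strong laws for unbounded sets are available (Artstein and Hart, 1981), (Hess, 1999), but we know of no general rates for them. For mappings there are uniform and graphical laws (Shapiro and Xu, 2007), (Norkin and Wets, 2013), (Le, 2026), polynomial rates (Jiang *et al.*, 2020), and counterexamples to uniform convergence (Tian and Royset, 2025). Unboundedness obstructs the usual proof, which discretizes the argument of the support function. That function is no longer Lipschitz, and it may be infinite on a random set of directions.

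In the present paper we treat in turn concave functions, distances from a fixed vector, sets and mappings. The main results are Theorems 4.1–4.3, which concern iid closed convex sets in $\mathbb R^m$. They replace the Hausdorff bound of (Norkin and Wets, 2012, Theorem 4.1) by local conditions, which allow the Hausdorff distance to be infinite. For $m\ge3$ they determine the exact worst-case rate in the truncated distance under these conditions.

Two effects appear that are absent for uniformly bounded sets. A factor $\sqrt{\ln\nu}$ is unavoidable. Moreover, directional moments of order $p$ with $2\le p<1+m/2$ give only a dimension-dependent power of $\nu$, which is $\nu^{-2/(m+2)}$ for second moments. Theorems 5.1 and 5.2 extend the exponential bound to mappings with a general distribution, assuming convex graphs or using an enlargement.

## 2. Concentration inequalities for sums of independent random concave functions

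For $\sigma\ge0$ and $b>0$ we write throughout
$$\varphi(\tau)=3\sigma\sqrt\tau+3b\tau .$$
We use Bernstein's inequality in the following form (Boucheron *et al.*, 2013, Section 2.8). If $Y_i\le b$ are independent, $\mathbf EY_i\le0$ and $\mathbf EY_i^2\le\sigma^2$, then for $\rho>0$
$$\mathbf P\Big\{\sum_{i=1}^kY_i>k\big(\sigma\sqrt{2\rho}+b\rho/3\big)\Big\}\le e^{-k\rho}.\tag{1}$$

A random upper semicontinuous function is one whose hypograph is a random closed set. Measurability of the sums, level sets and nearest points used below is standard (Rockafellar and Wets, 1998, Chapter 14).

**2.1 Theorem.** Let $f_1,\dots,f_\nu:\mathbb R^d\to[-\infty,b]$ be iid random upper semicontinuous concave functions. Suppose that for every $u$ there is a random variable $Y_u\ge f_1(u)$ with $\mathbf EY_u\le0$ and $\mathbf EY_u^2\le\sigma^2$. Then for all $t>0$
$$\mathbf P\Big\{\sup_u\frac1\nu\sum_{i=1}^\nu f_i(u)>\varphi\Big(\frac{400(d+1)+t}{\nu}\Big)\Big\}\le e^{-t}.$$

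Related bounds for sample average approximations (Guigues *et al.*, 2017), (Liu and Tong, 2024) involve subgradients, whereas only function values enter here. Our use of Helly's theorem comes from the scenario approach (Calafiore and Campi, 2005). Applying it to blocks of observations in order to avoid a logarithm follows (Bousquet *et al.*, 2020). The passage from constraints to sums rests on the next lemma, which is in the spirit of (Feige, 2006).

**2.2 Lemma** (random blocks). Let $B\ge2$ be an integer, and let $z_1,\dots,z_\nu\le1$ have sum $B$. Assign each index independently and uniformly to one of $B$ blocks. Let $Z_j$ be the sum of the $z_i$ in block $j$, and put $\Pi=\sum_jZ_j^+$, $Q=\sum_j(Z_j^+)^2$. Then
$$\mathbf P\{\sqrt{BQ}\le8\Pi\}\ge1/576 .$$

*Proof.* Put $\mu=\mathbf EZ_1^+\ge\mathbf EZ_1=1$. Write $W=Z_1-1=\sum_iW_i$, where $W_i=(\delta_i-1/B)z_i$ and $\delta_i$ indicates membership in block 1. By Jensen's inequality, the positive part of any subsum of the $W_i$ has mean at most $\mu$.

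Every $W_i$ is at most $2\mu$. This is clear if $z_i\ge0$. If $z_i<0$, then $W_i$ takes its largest value with probability at least $1/2$, and $\mathbf EW_i^+\le\mu$.

Let $M=\max_{0\le k\le\nu}\sum_{i\le k}W_i$. The first partial sum exceeding $x\ge0$ exceeds it by at most $2\mu$, and the remaining terms are independent of the past. Hence $\mathbf E(W-x)^+\le3\mu\,\mathbf P\{M>x\}$. Integration over $x$ gives $\mathbf E(W^+)^2\le6\mu\,\mathbf EM$.

With an independent copy $W'$, symmetrization and Lévy's inequality give $\mathbf EM\le2\mathbf E(W-W')^+\le4\mu$. Therefore $\|Z_1^+\|_2\le1+\sqrt{24}\,\mu\le6\mu$, and $\mathbf EQ\le36B\mu^2$.

Let $q$ be the probability in the statement. We always have $\Pi\le\sqrt{BQ}$, and $\Pi<\sqrt{BQ}/8$ off the event in question. By the Cauchy–Schwarz inequality,
$$B\mu=\mathbf E\Pi\le6B\mu\,(1/8+\sqrt q).$$
Thus $\sqrt q\ge1/24$. ∎

*Proof of Theorem 2.1.* By scaling, let $b=1$. Put $D=d+1$, $B=400D$, $\tau=(B+t)/\nu$ and $\rho=4\tau$. We may assume $\tau\le1/2$, since otherwise $\varphi(\tau)>1$. Let $y_i=f_i-\sigma\sqrt{2\rho}-\rho/3$. Inequality (1), applied to copies of $\min\{Y_u,1\}$, shows that for fixed $u$ and a fixed index set $J$
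$$\mathbf P\Big\{\sum_{i\in J}y_i(u)>0\Big\}\le e^{-\rho|J|}.\tag{2}$$
Assign the indices to $B$ blocks as in Lemma 2.2, independently of the sample. Let $F_j$ be the sum of the $y_i$ in block $j$. For an integer $\ell$ define the closed convex set
$$C_j(\ell)=\{(u,s)\in\mathbb R^D:\ s\ge1/20,\ F_j(u)\ge s\ell\}.$$

*Step 1: a finite family of unlikely events.* Consider triples consisting of

- a set $I$ of $D$ blocks;
- integers $(\ell_j)_{j\in I}$ with $\sum_{j\in I}|\ell_j|\le40B+D$;
- a set $I'$ of at least $B/2$ blocks, disjoint from $I$.

Their number is at most
$$\binom BD\,2^D\binom{40B+2D}{D}\,2^B\le(400e\cdot2e\cdot16002)^D\,2^B\le e^B/576 .$$
Say that a triple *occurs* if $\bigcap_{j\in I}C_j(\ell_j)$ is nonempty and its point $(u',s')$ of least Euclidean norm satisfies $\sum_{j\in I'}F_j(u')>0$.

Given the assignment and the functions in the blocks of $I$, the point $u'$ is fixed, so (2) applies to the blocks of $I'$. Each index belongs to these blocks independently with probability at least $1/2$. Hence a given triple occurs with probability at most
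$$\Big(\frac{1+e^{-\rho}}2\Big)^\nu\le e^{-\nu(\rho/2-\rho^2/8)}\le e^{-\nu\rho/4}=e^{-B-t}.$$
So some triple occurs with probability at most $e^{-t}/576$.

*Step 2: rounding.* Fix a sample in the event of the theorem. Then $\sum_iy_i(u^*)>B$ for some $u^*$. Subtract a common positive constant from the numbers $y_i(u^*)$ to obtain $z_i\le1$ with sum $B$. Suppose that the assignment satisfies $\sqrt{BQ}\le8\Pi$. Put
$$\theta=\frac{\Pi}{20B},\qquad \ell_j=\lfloor Z_j/\theta\rfloor .$$
Since $\Pi\ge B$, all the sets $C_j(\ell_j)$ contain $(u^*,\theta)$. Let $(u',s')$ be the point of least norm in their intersection.

Apply Helly's theorem to these sets together with the open ball of radius $|(u',s')|$ about the origin. It gives a set $I$ of $D$ blocks whose intersection misses the ball, and so has the same point of least norm. Since $\sum_j|Z_j|\le2\Pi$, we have $\sum_{j\in I}|\ell_j|\le40B+D$.

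*Step 3: the choice of $I'$.* Discard the $0.45B$ blocks with the most negative $Z_j$, or all negative blocks if there are fewer. The negative parts of the $Z_j$ add up to $\Pi-B$. So the remaining blocks have total at least $B+0.45(\Pi-B)\ge0.45\Pi$.

Discard also the blocks of $I$. This lowers the total by at most $\sqrt{DQ}\le0.4\Pi$. The set $I'$ of blocks left has at least $B/2$ elements, and
$$\theta\sum_{j\in I'}\ell_j>0.05\Pi-B\theta=0 .$$
Consequently $\sum_{j\in I'}F_j(u')\ge s'\sum_{j\in I'}\ell_j>0$, and a triple occurs.

By Lemma 2.2, for every sample in the event of the theorem some triple occurs with conditional probability at least $1/576$. Step 1 and Fubini's theorem finish the proof. ∎

## 3. Concentration inequalities for the distance from a vector to a sum of random sets

Let $X,X_1,\dots,X_\nu$ be iid nonempty closed convex random sets in $\mathbb R^m$ with $\mathbf E\operatorname{dist}(0,X)<\infty$. For nonconvex sets the results apply to the closed convex hulls. Define
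$$\bar X=\operatorname{cl}\{\mathbf E\xi:\ \xi\text{ is an integrable selection of }X\},\qquad S^\nu=\operatorname{cl}\frac1\nu\sum_{i=1}^\nu X_i .$$
Let $h(u)=\sup_{x\in X}\langle x,u\rangle\in(-\infty,\infty]$, and let $h_i$ be the support function of $X_i$. The support functions of $\bar X$ and $S^\nu$ are $\bar h=\mathbf Eh$ and $h^\nu=\nu^{-1}\sum_ih_i$ (Molchanov, 2017, Section 2.1).

For a nonempty closed convex set $A$ with support function $h_A$,
$$\operatorname{dist}(a,A)=\max_{|u|\le1}\big(\langle a,u\rangle-h_A(u)\big).\tag{3}$$
If $a\notin A$, the maximum is attained at a unit vector.

Call a vector $a$ **$(\sigma,b)$-regular** if $\operatorname{dist}(a,X)\le b$ almost surely and, for each unit $u$, there is a random variable $g$ with
$$g\le h(u),\qquad\mathbf Eg=\langle a,u\rangle,\qquad\operatorname{Var}g\le\sigma^2 .$$
The second requirement holds if $a$ is the mean of a selection whose covariance matrix has norm at most $\sigma^2$. However, $g$ may be chosen separately for each direction.

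Some condition of this kind is needed. If $X=\mathbb R^m$ with a small probability and $X=\{0\}$ otherwise, then $\bar X=\mathbb R^m$, while $S^\nu=\{0\}$ with probability close to one.

**3.1 Theorem.** If $a$ is $(\sigma,b)$-regular, then for all $\nu$ and $t>0$
$$\mathbf P\Big\{\operatorname{dist}(a,S^\nu)>\varphi\Big(\frac{400(m+1)+t}\nu\Big)\Big\}\le e^{-t}.$$

*Proof.* Put $f_i(u)=\langle a,u\rangle-h_i(u)$ for $|u|\le1$, and $f_i=-\infty$ elsewhere. By (3), $f_i\le b$ and the supremum of the average of the $f_i$ is $\operatorname{dist}(a,S^\nu)$. For unit $u$ and $0\le s\le1$ take $Y_{su}=s(\langle a,u\rangle-g)$. Theorem 2.1 applies. ∎

## 4. Concentration inequalities for unbounded random sets

Let $\mathbb B_R$ be the closed ball of radius $R>0$ about the origin. Put $\Delta(A,A')=\sup_{a\in A}\operatorname{dist}(a,A')$, with $\Delta(\emptyset,A')=0$. The truncated Hausdorff distance is
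$$\mathbf H_R(A,A')=\max\{\Delta(A\cap\mathbb B_R,A'),\ \Delta(A'\cap\mathbb B_R,A)\}.$$
These quantities describe convergence of unbounded sets (Rockafellar and Wets, 1998, Chapter 4). For subsets of $\mathbb B_R$ they coincide with the Hausdorff distance $\mathbf H$.

We use the following conditions.

(i) Every point of $\bar X\cap\mathbb B_R$ is $(\sigma,b)$-regular.

(ii) For every unit $u$ with $\bar h(u)\le2R$, we have $\operatorname{Var}h(u)\le\sigma^2$ and $h(u)\le\bar h(u)+b$ almost surely.

(iii) For every unit $u$ with $\bar h(u)\le2R$, we have $\mathbf E|h(u)-\bar h(u)|^p\le b^p$.

The hypotheses $\mathbf H(X,\bar X)\le b$ and $\mathbf E\mathbf H^2(X,\bar X)\le\sigma^2$ of (Norkin and Wets, 2012, Theorem 4.1) imply all three conditions for every $R$. For (i), take $g=h(u)-\bar h(u)+\langle a,u\rangle$ when $\bar h(u)<\infty$, and a constant otherwise.

The converse fails. A ray from the origin in a uniformly random direction has $\bar X=\mathbb R^m$, so $\mathbf H(X,\bar X)=\infty$. Yet it satisfies (i)–(iii) with $\sigma=b=R$.

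We repeatedly use the volume bound for nets. In a $k$-dimensional normed space and for $0<\varepsilon\le R$, any subset of a ball of radius $R$ has an $\varepsilon$-net of at most $(3R/\varepsilon)^k$ of its own points.

**4.1 Theorem.** Assume (i) and (ii). Then for all $\nu$, $t>0$ and $0<\varepsilon\le R$
$$\mathbf P\{\mathbf H_R(S^\nu,\bar X)>\varepsilon+3\sigma\sqrt\tau+3b\tau\}\le2e^{-t},\qquad \tau=\frac{400(m+1)+m\ln(3R/\varepsilon)+t}{\nu}.$$

For fixed $\sigma,b,R,t$ and $\nu\ge2m$, the choice $\varepsilon=Rm/\nu$ gives the rate $\sqrt{m\ln(\nu/m)/\nu}$.

*Proof.* Apply Theorem 3.1 at each point of an $\varepsilon$-net of $\bar X\cap\mathbb B_R$. This gives
$$\mathbf P\{\Delta(\bar X\cap\mathbb B_R,S^\nu)>\varepsilon+\varphi(\tau)\}\le(3R/\varepsilon)^me^{400(m+1)-\nu\tau}.\tag{4}$$
The right side equals $e^{-t}$. Note that (4) uses only (i) and holds for every $\tau>0$.

Next take an $\varepsilon$-net of $O=\{x\in\mathbb B_R:\operatorname{dist}(x,\bar X)>\varepsilon+\varphi(\tau)\}$. For each net point $z$ choose a unit $u_z$ with $\langle z,u_z\rangle-\bar h(u_z)=\operatorname{dist}(z,\bar X)$. Then $\bar h(u_z)\le R$, so (ii) applies. If $S^\nu$ meets $O$, then $h^\nu(u_z)-\bar h(u_z)>\varphi(\tau)$ for some $z$. By (1), this has probability at most $(3R/\varepsilon)^me^{-\nu\tau}\le e^{-t}$. ∎

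For heavy tails, a union bound over the whole net gives the wrong exponent. The next proof controls large summands through a much smaller family of directions.

**4.2 Theorem.** Let $m\ge3$ and $p\ge2$. Assume (i), (iii) and $\bar X\cap\mathbb B_R\ne\emptyset$. There are $c,C>0$, depending only on $m,p,\sigma,b,R$, such that for all $\nu$ and $0<r\le1$
$$\mathbf P\{\mathbf H_R(S^\nu,\bar X)>r\}\le Cr^{-m}e^{-c\nu r^2}+C\nu^{1-p}r^{1-p-m/2}.$$
In particular, uniformly over such distributions, $\mathbf H_R(S^\nu,\bar X)=O_{\mathbf P}(r_\nu)$, where
$$r_\nu=\max\big\{\sqrt{\ln\nu/\nu},\ \nu^{-2(p-1)/(m+2p-2)}\big\}.$$

*Proof.* We need two classical facts.

First, a convex body in the ball of radius $k$ in $\mathbb R^k$ contains a polytope with at most $C_k\delta^{-(k-1)/2}$ vertices at Hausdorff distance at most $\delta$ from it (Bronshtein and Ivanov, 1975). Any compact convex set $V$ of dimension $k\ge1$ can be put in John's position in its affine hull, between balls of radii $1$ and $k$ about a point $v_0$. Comparing support functions, we see that if $\dim V\le m-1$ and $0<\delta\le1/2$, there are $v_0\in V$ and $F\subset V$ with
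$$(1-\delta)V+\delta v_0\subset\operatorname{co}F,\qquad|F|\le C\delta^{1-m/2}.\tag{5}$$
For a singleton $V$ this is trivial.

Second, let $Y_i$ be iid with $0\le Y_i\le L$ and $\mathbf EY_i^p\le A$, and put $\beta=p/(p+2)\ge1/2$. The Fuk–Nagaev inequality (Nagaev, 1979, Section 1) gives, for $x>0$,
$$\mathbf P\Big\{\sum_{i=1}^\nu(Y_i-\mathbf EY_i)\ge x\Big\}\le\exp\Big(-\frac{c_px^2}{\nu A^{2/p}}\Big)+\Big(\frac{\nu A}{\beta xL^{p-1}}\Big)^{\beta x/L}.\tag{6}$$

Use (4) with $\varepsilon=\min\{R,r/2\}$ and $\tau=cr^2$, where $c$ is so small that $\varphi(\tau)\le r/2$. This bounds the probability of $\Delta(\bar X\cap\mathbb B_R,S^\nu)>r$ by the first term of the statement. It remains to bound the probability that $S^\nu$ meets $O=\{x\in\mathbb B_R:\operatorname{dist}(x,\bar X)>r\}$.

*Step 1: directions.* Cover the unit sphere by caps $\{u:\langle u,e\rangle\ge1/2\}$, $|e|=1$, whose number depends only on $m$. For each cap put
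$$V_e=\{v:\ \langle v,e\rangle=1,\ |v|\le2,\ \bar h(v)\le2R\}.$$
This set is compact and convex, of dimension at most $m-1$. Since $\bar X$ meets $\mathbb B_R$, we have $|\bar h|\le2R$ on $V_e$, and by (i) $X$ meets $\mathbb B_{R+b}$ almost surely. Together with (iii), this shows that for $v\in V_e$
$$Y_i(v):=h_i(v)+2(R+b)\ge0,\qquad\mathbf EY_i(v)^p\le A,$$
with $A=A(p,b,R)$. Apply (5) to each nonempty $V_e$ with $\delta=\min\{1/2,r/(32R)\}$. Let $\mathcal F$ be the union of the resulting finite sets, so that $|\mathcal F|\le Cr^{1-m/2}$.

Take an $r/8$-net of $O$ with at most $Cr^{-m}$ points. For a net point $z$ choose $u_z$ as in the preceding proof, and a cap containing it. The vector $v=u_z/\langle u_z,e\rangle$ lies in $V_e$.

The concave function $\psi=\langle z,\cdot\rangle-\bar h$ satisfies $\psi(v)>r$, and $|\psi|\le4R$ on $V_e$. Hence $v_z=(1-\delta)v+\delta v_0$ satisfies $\psi(v_z)>3r/4$. It lies in $V_e\cap\operatorname{co}\mathcal F$. If $S^\nu$ meets $O$, then for some net point $z$
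$$h^\nu(v_z)-\bar h(v_z)>r/2.\tag{7}$$

*Step 2: large summands.* Put $\pi=\nu^{1-p}r^{-p}$ and $L=\nu r/(8(m+1))$. By Markov's inequality,
$$\mathbf P\{Y_i(w)>L\text{ for some }i\le\nu,\ w\in\mathcal F\}\le\nu|\mathcal F|AL^{-p}\le C\pi r^{1-m/2}.$$
Off this event, convexity gives $Y_i(v_z)\le L$ for all $i$ and $z$.

*Step 3: the remaining summands.* Off the event of Step 2, (7) implies that the centered sum of the variables $\min\{Y_i(v_z),L\}$ exceeds $\nu r/2$. For fixed $z$, (6) bounds the probability of this by
$$e^{-c\nu r^2}+(C_1\pi)^{4\beta(m+1)}.$$
We may assume $C_1\pi\le r^{m/2-1}$, since otherwise the asserted bound exceeds one for large $C$. As $m\ge3$, we get $C_1\pi\le r^{1/2}$. The last term is therefore at most $(C_1\pi)^{2m+1}\le C_1\pi r^m$. Summing over the net completes the proof. ∎

Neither rate can be improved. The examples use independent perturbations in disjoint caps, a device familiar from (Feldman, 2016). The logarithm comes from a missed cap, as for random convex hulls (Dümbgen and Walther, 1996).

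**4.3 Theorem.** Let $m\ge3$, $p\ge2$ and $R=\sigma=b=1$.

(a) For every $\nu>m$ there is a random cone satisfying (i)–(iii) such that
$$\mathbf P\Big\{\mathbf H_1(S^\nu,\bar X)\ge\frac1{16}\sqrt{\frac{m\ln(\nu/m)}{\nu}}\Big\}\ge\frac12 .$$

(b) Whenever $\nu^{-1/2}\le r\le1/32$, there is a random set containing $0$ and satisfying (i) and (iii) such that
$$\mathbf P\{\mathbf H_1(S^\nu,\bar X)\ge r\}\ge c(m,p)\min\{1,\nu^{1-p}r^{1-p-m/2}\}.$$

*Proof.* For $0<\delta\le1/8$ take a maximal family of unit vectors $v_1,\dots,v_N\in\mathbb R^{m-1}$ with mutual distances at least $\sqrt{8\delta}$. The balls of this radius about them cover the sphere. Projecting to $\mathbb R^{m-2}$ and comparing volumes gives $N\ge(8\delta)^{1-m/2}$. In $\mathbb R^{m-1}\times\mathbb R$ define
$$K=\{(x,s):|x|+s\le0\},\qquad a_j=\frac{(v_j,\delta-1)}{\sqrt2},\qquad u_j=\frac{(v_j,1)}{\sqrt2}.$$
The polar cone is $K^\circ=\{(v,w):|v|\le w\}$. We have $|a_j|\le1$, $u_j\in K^\circ$, $|u_j|=1$ and $\langle a_j,u_j\rangle=\delta/2$.

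For a unit $u=(v,w)\in K^\circ$, all $\langle a_j,u\rangle$ are at most $\delta$. At most one of them is positive, because positivity implies $|v/w-v_j|^2<2\delta$.

Let $J$ contain each $j$ independently with probability $\alpha$, and put
$$X=\operatorname{cl}\Big(K+\sum_{j\in J}\{\lambda a_j:\ 0\le\lambda<L\}\Big),\qquad 0<L\le\infty .$$
Outside $K^\circ$ we have $h=\infty$. For $u\in K^\circ$, $h(u)=L\langle a_j,u\rangle$ if some $j\in J$ has $\langle a_j,u\rangle>0$, and $h(u)=0$ otherwise. Since $0\in X$, the distance requirement in (i) holds.

(a) Take $L=\infty$ and $\alpha=\delta^2$. If $\bar h(u)$ is finite, then $h(u)=0$ almost surely, so (ii) and (iii) hold.

All values of $X$, and hence $\bar X$, lie in $\{(x,s):(1-\delta)|x|+s\le0\}$. Therefore $\langle a,u\rangle\le\delta$ for $a\in\bar X\cap\mathbb B_1$ and unit $u\in K^\circ$. If this product is positive, then $\mathbf P\{h(u)=\infty\}=\delta^2$, and
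$$g=\langle a,u\rangle\,\delta^{-2}\,\mathbf 1\{h(u)=\infty\}$$
has variance at most one. In all other cases a constant $g$ serves. Thus (i) holds.

Put $x=\nu/m$ and $\delta^2=(\ln x)/(64x)$. The indices $j$ are missed by the whole sample independently, each with probability $(1-\delta^2)^\nu\ge x^{-m/32}$. Since $m/2-1\ge m/6$ and $\ln x\le\sqrt x$, we have $N\ge x^{m/24}$. So some $j$ is missed with probability at least $1-1/e$. Then $h^\nu(u_j)=0$, and the point $a_j\in\bar X\cap\mathbb B_1$ is at distance at least $\delta/2$ from $S^\nu$.

(b) Take $\delta=4r$, $L=\nu$ and $\alpha=(\nu\delta)^{-p}$, so that $\alpha\nu\le1/16$. For unit $u\in K^\circ$,
$$\mathbf E|h(u)-\bar h(u)|^p\le\alpha(\nu\delta)^p=1 .$$
This gives (iii). It also gives (i), with $g=h(u)-\bar h(u)+\langle a,u\rangle$ on $K^\circ$ and a constant $g$ elsewhere.

If some index $j$ appears in the sample, then $a_j\in S^\nu$ and
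$$\operatorname{dist}(a_j,\bar X)\ge\langle a_j,u_j\rangle-\bar h(u_j)=(1-\alpha\nu)\delta/2\ge r .$$
This happens with probability at least $1-e^{-N\nu\alpha}$, and $N\nu\alpha\ge c\,\nu^{1-p}r^{1-p-m/2}$. ∎

Thus $r_\nu$ is the exact worst-case rate under the hypotheses of Theorem 4.2. The extremal distributions above depend on $\nu$.

**4.4 Remark.** Dependence on $m$ and $R$ is necessary even for bounded sets.

Let $X$ be the convex hull of $0$ and a uniformly random subset of the basis $e_1,\dots,e_m$. For fixed $\nu$ and large $m$, with probability close to one some $e_j$ lies in every $X_i$. Then $\Delta(S^\nu,\bar X)\ge1/2$. So the dimension-free Theorem 4.2 of (Norkin and Wets, 2012) cannot hold as printed.

Next fix many disjoint open caps of small height $b$ in the unit disc, and remove each independently with probability $1/2$. Then $\mathbf H(X,\bar X)\le b$. For fixed $\nu$ and small $b$, however, $\mathbf H(S^\nu,\bar X)\ge b/2$ with probability close to one. So the finite-dimensional estimate in their Theorem 4.1 must also involve the size of the sets.

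## 5. Concentration inequalities for random mappings in case of a general distribution

Let $T$ be a subset of the ball $\mathbb B_R$ in $\mathbb R^n$, and let $\xi,\xi_1,\dots,\xi_\nu$ be iid with an arbitrary distribution. For each $x\in T$ let $S(\xi,x)\subset\mathbb R^m$ be a random set as in Section 3. Denote its support function by $h(\xi,x,u)$, its closed expectation by $\bar S(x)$ and its closed sample average by $S^\nu(x)$.

Distances between graphs refer to the norm $\max\{|x|,|y|\}$. Probabilities of nonmeasurable events are outer probabilities. For $t>0$ and $0<\varepsilon\le R$ put
$$\tau=\frac{(n+m)\big(400+\ln(3R/\varepsilon)\big)+t}{\nu}.$$

**5.1 Theorem.** Let $T$ and the graphs of all $S(\xi,\cdot)$ be convex. Assume that $S(\xi,x)$ satisfies (i) and (ii) for every $x\in T$. Then
$$\mathbf P\{\mathbf H_R(\operatorname{gph}S^\nu,\operatorname{gph}\bar S)>\varepsilon+\varphi(\tau)\}\le2e^{-t}.$$

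No continuity in $x$ is assumed.

*Proof.* Take an $\varepsilon$-net of $\operatorname{gph}\bar S\cap(T\times\mathbb B_R)$ with at most $(3R/\varepsilon)^{n+m}$ points. At each net point $(x,a)$ apply Theorem 3.1 to $S(\xi,x)$. This bounds the deviation of the truncated graph of $\bar S$ from $\operatorname{gph}S^\nu$, outside an event of probability at most $e^{-t}$.

For the other deviation, take an $\varepsilon$-net of the points of $T\times\mathbb B_R$ farther than $\varepsilon+\varphi(\tau)$ from $\operatorname{gph}\bar S$. Fix a net point $(x_0,y_0)$, and let $T_0=\{x\in T:|x-x_0|\le\varepsilon\}$.

The functions $h(\xi,\cdot,u)$ and their expectations are concave, so $\operatorname{gph}\bar S$ is convex. The set $\bigcup_{x\in T_0}\bar S(x)$ is therefore convex, and its distance from $y_0$ exceeds $\varepsilon+\varphi(\tau)$. By (3) there is a unit $u$ with
$$\gamma:=\sup_{x\in T_0}\mathbf Eh(\xi,x,u)<\langle y_0,u\rangle-\varepsilon-\varphi(\tau)\le R .$$
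Put $f_i(x)=h(\xi_i,x,u)-\gamma$. If $\operatorname{gph}S^\nu$ has a point within $\varepsilon$ of $(x_0,y_0)$, then
$$\sup_{x\in T_0}\frac1\nu\sum_if_i(x)>\varphi(\tau).\tag{8}$$

By (ii), almost surely $f_i\le b$ on a countable dense subset of the relative interior of $T_0$. Since $f_i$ is concave and never $-\infty$, it is then finite on $T_0$. It is also continuous and at most $b$ on the relative interior. By concavity, the supremum in (8) may be taken over the relative interior.

Exhaust the relative interior by increasing compact convex sets. On each of them apply Theorem 2.1, with $f_i=-\infty$ outside the set and $Y_x=h(\xi_1,x,u)-\mathbf Eh(\xi,x,u)$. In the limit, (8) has probability at most $e^{400(n+1)-\nu\tau}$. The sum over the net is at most $e^{-t}$. ∎

For nonconvex graphs we use an enlargement, as in (Shapiro and Xu, 2007):
$$S_\varepsilon(\xi,x)=\operatorname{cl}\operatorname{co}\bigcup\{S(\xi,x'):\ x'\in T,\ |x'-x|\le\varepsilon\}.$$
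We assume that it is measurable in $\xi$, and denote its closed expectation by $\bar S_\varepsilon(x)$.

**5.2 Theorem.** For every $x\in T$, assume that $S(\xi,x)$ satisfies (i) and $S_\varepsilon(\xi,x)$ satisfies (ii). Then, outside an event of probability at most $2e^{-t}$, both
$$\Delta\big(\operatorname{gph}\bar S\cap(T\times\mathbb B_R),\operatorname{gph}S^\nu\big)\quad\text{and}\quad\Delta\big(\operatorname{gph}S^\nu\cap(T\times\mathbb B_R),\operatorname{gph}\bar S_\varepsilon\big)$$
are at most $\varepsilon+\varphi(\tau)$.

*Proof.* The first deviation was bounded above without using convexity of graphs.

For the second, take an $\varepsilon$-net of the points of $T\times\mathbb B_R$ farther than $\varepsilon+\varphi(\tau)$ from $\operatorname{gph}\bar S_\varepsilon$. At a net point $(x_0,y_0)$ choose a unit $u$ attaining the maximum in (3) for $y_0$ and $\bar S_\varepsilon(x_0)$. The mean support function of $S_\varepsilon(\xi,x_0)$ at $u$ is at most $R$.

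Suppose that $\operatorname{gph}S^\nu$ has a point within $\varepsilon$ of $(x_0,y_0)$. Then the sample average of this support function exceeds its mean by more than $\varphi(\tau)$. By (1), this has probability at most $e^{-\nu\tau}$. Sum over the net. ∎

The enlargement cannot be omitted. Split $[0,1]$ into $N$ intervals, and let $S(\xi,x)=[0,\zeta_j]$ on the $j$-th one, where the $\zeta_j$ are independent fair bits. For fixed $\nu$ and large $N$, the graph distance is at least $1/2$ with probability close to one.

Nor can the graph distance in Theorem 5.1 be replaced by the uniform distance $\sup_x\mathbf H(S^\nu(x),\bar S(x))$. On a closed disc let $S(\xi,x)=[0,1]$, except at $N$ boundary points where it equals $[0,\zeta_j]$. The graphs are convex, yet for large $N$ the uniform distance is at least $1/2$ with probability close to one.

## 6. Conclusions

Under the local conditions of Section 4, averages of iid unbounded convex sets in $\mathbb R^m$ obey a Bernstein inequality in the truncated Hausdorff distance (Theorem 4.1). For $m\ge3$ there is also a Fuk–Nagaev inequality under moment assumptions (Theorem 4.2), and both rates are optimal in the worst case (Theorem 4.3). The Bernstein inequality carries over to mappings with a general distribution, either with convex graphs or after an enlargement (Theorems 5.1 and 5.2).

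This answers the two questions of (Norkin and Wets, 2012) for convex values in finite dimensions, under the stated conditions. Remark 4.4 shows that an infinite-dimensional version would need a further assumption limiting the complexity of the sets. The numerical constants have not been optimized.
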